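\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\feas}{\Phi_{\textup{feas}}}
\newcommand{\obj}{\Phi_{\textup{obj}}}
\newcommand{\sol}{\Phi_{\textup{sol}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\viol}{viol}

\title[Polynomial size and sharp depth of GNNs for convex QPs]{Polynomial Size and Sharp Depth of Graph Neural Networks for Convex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

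\begin{abstract}
Chen, Chen, Liu, Wang, and Yin proved that, for each distribution of convex linearly constrained quadratic programs, some message-passing graph neural network (GNN) predicts feasibility, the optimal value, and the minimum-norm solution with high probability. Their theorem does not bound the network. We give a constructive, distribution-free version in the same architecture. For programs with $m$ constraints and $n$ variables, we build ReLU GNNs with $n+\min(m,n)$ message-passing layers and size polynomial in $m+n$ and $\log(\kappa/\delta)$. They decide feasibility and boundedness, and return the value and the solution to accuracy $\delta$, on \emph{every} instance with real data and condition number at most $\kappa$. This condition number is finite for all instances, including degenerate and ill-posed ones. For a fixed distribution, scalar embeddings suffice. We also prove that the number of layers is optimal up to an additive constant: with $n+\min(m,n)-45$ layers, universal approximation fails for GNNs of any size.
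\end{abstract}

\maketitle

\section{Introduction}

\textbf{Linearly constrained quadratic programs (LCQPs)} arise in control, finance, and statistics, often as long streams of similar instances. This makes it attractive to train a neural network that predicts their solutions.

\paragraph{\textbf{GNNs}} An LCQP can be written as a weighted graph on its constraints and variables. Graph neural networks (GNNs) act on this graph by exchanging messages along edges, so their predictions do not depend on how the constraints and variables are ordered.

\paragraph{\textbf{Expressive power}} Extending a result for linear programs (LPs) \cite{lp}, Chen, Chen, Liu, Wang, and Yin \cite[Theorems 3.2--3.4]{qp} proved the following. For every distribution of convex LCQPs of a fixed size and all $\epsilon,\delta>0$, there are GNNs that, with probability at least $1-\epsilon$, predict feasibility and boundedness correctly and approximate the optimal value and solution within $\delta$. Related results cover quadratic constraints \cite{qcqp}, second-order cones \cite{socp}, and, with a stronger architecture, semidefinite programs \cite{sdp}.

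The proof in \cite{qp} uses the theorems of Lusin and Stone--Weierstrass. The network therefore depends on the distribution in an uncontrolled way, and its size is left open there. We ask:
\begin{equation}\label{eq:question}
\textit{How large and how deep must a GNN be to solve general convex LCQPs?}
\end{equation}

The known quantitative answers simulate iterative solvers. Yang et al.\ \cite{pdqp} unroll a primal--dual method and reach accuracy $\delta$ with $O(\log(1/\delta))$ layers, where the constant reflects the method's instance-dependent convergence rate. Qian and Morris \cite{ipm} add a global node and spend $O(m+n)$ message-passing steps on \emph{each} interior-point iteration, assuming full row rank and a unique solution. Much shallower GNNs approximate packing, covering, and other structured LPs \cite{small,constant}.

The work closest to ours in method is that of Rosenbluth and Grohe \cite{rg}. They show that recurrent ReLU GNNs can simulate, with polynomial overhead, any algorithm that is invariant under color refinement. Their features are bit strings, and their bound on the number of message-passing rounds grows with the running time of the algorithm. In \eqref{eq:question} the data are real and the targets are discontinuous, and we seek the least number of rounds. We know of no earlier polynomial size bound in the generality of \cite{qp}, and of no earlier sharp bound on the depth.

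\paragraph{\textbf{Contributions}} We answer \eqref{eq:question} within the architecture of \cite{qp}.
\begin{itemize}
\item (Polynomial size). We construct ReLU GNNs of size $\poly(m+n,\log(\kappa/\delta))$ that are $\delta$-accurate on every convex LCQP of condition number at most $\kappa$. No rank, uniqueness, strict convexity, or strict feasibility assumption is needed.
\item (No distribution). A single explicit sequence of GNNs converges exponentially fast on every convex LCQP of every size. If a distribution is fixed, embedding size one is enough.
\item (Sharp depth). The networks have $n+\min(m,n)$ message-passing layers, whatever $\kappa$ and $\delta$ are. For all $m$ and $n$, this is optimal up to an additive constant, even among GNNs of unlimited size.
\end{itemize}

\section{Preliminaries}

We consider
\begin{equation}\label{eq:lcqp}
\min_{x\in\bR^n}~f(x)=\tfrac12x^\top Qx+c^\top x,\qquad\text{s.t.}~~Ax\circ b,~~\ell\le x\le u,
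\end{equation}
with $Q$ symmetric, $A\in\bR^{m\times n}$, $\circ\in\{\le,=,\ge\}^m$, and possibly infinite bounds $\ell,u$. Throughout, $m,n\ge1$, $N=m+n$, and $\|\cdot\|$ is the Euclidean norm. The \emph{data} are the finite entries of $Q,c,A,b,\ell,u$.

\paragraph{\textbf{Graph representation}} The graph $G$ of \eqref{eq:lcqp} has constraint nodes $i\in V$ with features $v_i=(b_i,\circ_i)$ and variable nodes $j\in W$ with features $w_j=(c_j,\ell_j,u_j)$. Each nonzero $A_{ij}$ or $Q_{jj'}$ gives an edge with that weight, and loops are allowed. The symbol $\circ_i$ is encoded by two bits. A bound is encoded by a finiteness bit and a real number, which is $0$ if the bound is infinite. We identify an LCQP with its graph.

\paragraph{\textbf{GNNs for LCQPs}} As in \cite{qp}, an $L$-layer GNN sets $s_i^0=f_0^V(v_i)$ and $t_j^0=f_0^W(w_j)$, and then, for $1\le l\le L$,
\begin{align*}
s_i^l&=f_l^V\Big(s_i^{l-1},\sum_{j:A_{ij}\ne0}g_l^W(t_j^{l-1},A_{ij})\Big),\\
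t_j^l&=f_l^W\Big(t_j^{l-1},\sum_{i:A_{ij}\ne0}g_l^V(s_i^{l-1},A_{ij}),\sum_{j':Q_{jj'}\ne0}g_l^Q(t_{j'}^{l-1},Q_{jj'})\Big).
\end{align*}
Its output is either graph-level, $r_1(\sum_is_i^L,\sum_jt_j^L)$, or node-level, with $j$-th entry $r_2(\sum_is_i^L,\sum_{j'}t_{j'}^L,t_j^L)$.

\begin{definition}[ReLU GNNs]
In a ReLU GNN, all these maps are ReLU multilayer perceptrons (MLPs) with rational weights. Its \emph{size} is the total bit length of the descriptions of these MLPs. Its \emph{embedding size} is the largest dimension of a state or a message.
\end{definition}

\begin{definition}[Target mappings]
$\feas(G)\in\{0,1\}$ indicates feasibility, and $\obj(G)\in\bR\cup\{\pm\infty\}$ is the optimal value. If $Q\succeq0$ and $\obj(G)\in\bR$, then $\sol(G)$ is the optimal solution of least norm.
\end{definition}

Write all constraints and finite bounds as $Bx\le d$, using two opposite rows for each equality. Call a matrix \emph{$\kappa$-regular} if each of its nonzero minors has absolute value in $[1/\kappa,\kappa]$.

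\begin{definition}[Condition number]
$\kappa(G)$ is the least $\kappa\ge2$ for which
\[
K=\begin{pmatrix}Q&B^\top&-c\\ B&0&d\end{pmatrix}
\]
is $\kappa$-regular.
\end{definition}

The matrix $K$ has at most $3N$ rows and at most $3N$ columns. Vanishing minors are ignored, so $\kappa(G)<\infty$ for \emph{every} LCQP.

\section{Polynomial-size GNNs for convex LCQPs}\label{sec:upper}

Our main result is a worst-case guarantee.

\begin{theorem}\label{thm:main}
Let $m,n\ge1$, and let $\kappa\ge2$ and $1/\delta\ge1$ be integers. In time $\poly(N,\log(\kappa/\delta))$ one can construct graph-level ReLU GNNs $F_0,F_1,F_2$ and a node-level ReLU GNN $F_W$ with the following property. For every LCQP $G$ with at most $m$ constraints, at most $n$ variables, and $\kappa(G)\le\kappa$:
\begin{itemize}
\item[(a)] $F_0(G)=\feas(G)$;
\item[(b)] if $Q\succeq0$, then $F_1(G)=\mathbb I_{\obj(G)\in\bR}$;
\item[(c)] if $Q\succeq0$ and $\obj(G)\in\bR$, then
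\[
|F_2(G)-\obj(G)|\le\delta\qquad\text{and}\qquad\|F_W(G)-\sol(G)\|\le\delta.
\]
\end{itemize}
The network $F_0$ has $2\min(m,n)$ layers, and the others have $n+\min(m,n)$ layers. All have size $\poly(N,\log(\kappa/\delta))$ and embedding size $4N^2+1$.
\end{theorem}

Taking $m=n=k$ and $\kappa=1/\delta=2^k$ gives networks that are chosen before the instance, its size, or its distribution.

\begin{corollary}
There is one sequence of ReLU GNNs $(F_0^k,F_1^k,F_2^k,F_W^k)$, of size $\poly(k)$, such that (a)--(c) hold with $\delta=2^{-k}$ for every LCQP $G$ and all $k\ge\max\{|V|,|W|,\log_2\kappa(G)\}$.
\end{corollary}

In the probabilistic setting of \cite{qp}, states and messages can be single numbers.

\begin{theorem}\label{thm:prob}
Let $\bP$ be a Borel probability measure on LCQPs with $m$ constraints and $n$ variables, and let $\epsilon,\delta\in(0,1)$. Choose $\kappa$ with $\bP[\kappa(G)>\kappa]<\epsilon/2$. There are ReLU GNNs with embedding size one, size $\poly(N,\log\frac{\kappa}{\epsilon\delta})$, and the numbers of layers in Theorem~\ref{thm:main}, for which (a)--(c) hold with probability greater than $1-\epsilon$.
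\end{theorem}

Such a $\kappa$ always exists, so Theorem~\ref{thm:prob} contains \cite[Theorems 3.2--3.4]{qp}. The next bounds show that $\log\kappa$ is polynomial for the usual data models. The second covers fixed sparsity patterns, repeated coefficients, and low-rank objectives $Q=RR^\top$.

\begin{proposition}\label{prop:kappa}
(i) If the data are fractions with numerators and denominators at most $2^p$ in absolute value, $p\ge1$, then $\log\kappa(G)=O(N^2p)$.

(ii) Fix $\circ$ and the set of finite bounds, and let $\phi\ge1$. Suppose the data are polynomials of degree at most two, with integer coefficients, in independent random variables with densities at most $\phi$. Suppose also that the data lie in $[-\phi,\phi]$. Then $\log\kappa(G)=O(N^2+N\log(\phi/\epsilon))$ with probability at least $1-\epsilon$.
\end{proposition}

The proofs are in Appendix~\ref{app:upper}. The network rounds the data and performs one round of color refinement, or Weisfeiler--Lehman (WL) test, per layer. Its readout then solves a program with one variable per color. Two obstacles arise with real data.

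\paragraph{\textbf{An illustrative example}} Consider minimizing $-x_1/3-x_2$ subject to $x_1+3x_2\le1$ and $x\ge0$. A whole edge is optimal, and $\sol=(\frac1{10},\frac3{10})$.

\textit{(Obstacle I).} If $1/3$ is replaced by any nearby dyadic number, the optimum jumps to $(1,0)$ or $(0,\frac13)$. Rounding can likewise destroy feasibility, boundedness, and convexity. We therefore relax the rounded constraints and regularize the rounded objective at separated scales. Hoffman-type error bounds \cite{hoffman} show that this recovers the answers for the \emph{original} instance.

\textit{(Obstacle II).} A ReLU network is continuous, so it cannot round correctly near a threshold. We run the construction on $4N^2+1$ shifted grids. Each datum spoils at most one of them, and the median of the outputs is always accurate. Families of shifted grids go back to the superposition theorem of Kolmogorov and Ostrand \cite{ostrand}, and medians of shifted networks appear in \cite{lu}.

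\section{The necessary depth and size of GNNs}\label{sec:lower}

\subsection{GNNs with fewer layers are not universal}
The next result allows arbitrary maps and arbitrary embedding sizes.

\begin{theorem}\label{thm:depth}
Let $m,n\ge1$ and $\delta>0$. All instances below have $m$ constraints and $n$ variables.
\begin{itemize}
\item[(i)] If $0\le L\le n+\min(m,n)-45$, there are convex LCQPs $G^+,G^-$ with unique optimal solutions such that all $L$-layer GNNs $F$ and $F_W$ satisfy
\[
\max_{\sigma=\pm}|F(G^\sigma)-\obj(G^\sigma)|>\delta\qquad\text{and}\qquad\|F_W(G^-)-\sol(G^-)\|>\delta.
\]
\item[(ii)] If $0\le L\le2\min(m,n)-25$, there are a feasible and an infeasible LP on which every graph-level $L$-layer GNN has the same output.
\end{itemize}
\end{theorem}

Consider the uniform distribution on such a pair. Together with Theorem~\ref{thm:prob}, it shows that the least number of layers for which the theorems of \cite{qp} hold for all distributions is
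\[
n+\min(m,n)-O(1)\quad\text{for $\obj$ and $\sol$},\qquad 2\min(m,n)-O(1)\quad\text{for $\feas$}.
\]

The proof, in Appendix~\ref{app:lower}, uses two ladders, one built from $A$ and one from $Q$. Information must travel to the far end of a ladder and back before its two rails can be told apart. The second ladder starts only when the first has finished.

Such out-and-back behavior underlies the slow examples for color refinement of Krebs and Verbitsky \cite{kv} and Kiefer and McKay \cite{km}, and our two instances differ by a twist in the style of \cite{cfi}. Those results do not imply Theorem~\ref{thm:depth}. Here constraint nodes cannot be adjacent, their number is prescribed, and a late difference in colors must produce a difference in the optimum.

\subsection{The size must depend on accuracy and conditioning}
A standard count of linear pieces, as in \cite{yarotsky}, gives the following.

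\begin{proposition}\label{prop:size}
Every ReLU GNN $F_2$ satisfying Theorem~\ref{thm:main}(c) has at least $\log_2\frac{\kappa-1}{4\sqrt\delta}$ ReLU units.
\end{proposition}

Thus neither $\log\kappa$ nor $\log(1/\delta)$ can be removed from the size bound.

\section{Conclusions and future directions}

GNNs of polynomial size solve all convex LCQPs, and the number of message-passing layers they need is now known up to an additive constant. These are results on representation. Our MLPs have polynomial depth and work with numbers of polynomially many bits, and we make no claim that training finds them. We also do not improve the mixed-integer results of \cite{qp}. It remains to find the best exponent in the size bound, and to decide whether constant embedding size is possible in Theorem~\ref{thm:main}.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Let $\Lambda$ be the least power of two with $\Lambda\ge\max\{16,4N,\kappa^2,1/\delta\}$, and put
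\[
\eta=\Lambda^{-26},\qquad h=\Lambda^{-59},\qquad\tau=h\Lambda^3.
\]
If $\kappa(G)\le\kappa$, all data lie in $[-\Lambda,\Lambda]$, because up to sign they are entries of $K$.

\subsection{Recovering the targets from rounded data}
A matrix remains $\kappa$-regular if we pass to a submatrix, negate or repeat rows, or append a unit row. The following estimates are classical in substance \cite{hoffman,schrijver}.

\begin{lemma}\label{lem:poly}
Let $P=\{z\in\bR^s:Cz\le e\}$ and $\viol(z)=\|(Cz-e)_+\|_\infty$.
\begin{itemize}
\item[(i)] If $C$ is $\kappa$-regular and $P\ne\emptyset$, then $\operatorname{dist}(z,P)\le s^2\kappa^2\viol(z)$ for all $z$.
\item[(ii)] If $(C\mid e)$ is $\kappa$-regular and $P\ne\emptyset$, then $P$ has a point whose nonzero coordinates have absolute values in $[\kappa^{-2},\kappa^2]$.
\item[(iii)] If $(C\mid e)$ is $\kappa$-regular and $P=\emptyset$, then $\viol(z)\ge1/((s+1)\kappa^2)$ for all $z$.
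\end{itemize}
\end{lemma}

\begin{proof}
By Cramer's rule, the inverse of a nonsingular submatrix of a $\kappa$-regular matrix has entries at most $\kappa^2$ in absolute value.

(i) Let $z'$ be the projection of $z$ onto $P$. By Carath\'eodory's theorem, $z-z'=C^\top\lambda$ with $\lambda\ge0$ supported on linearly independent rows that are active at $z'$. Hence $\|\lambda\|_1\le s^2\kappa^2\|z-z'\|$. Also $\|z-z'\|^2=\lambda^\top(Cz-e)\le\|\lambda\|_1\viol(z)$.

(ii) A minimal face of $P$ has the form $\{z:C_Sz=e_S\}$ with $C_S$ of full row rank. The nonzero coordinates of a basic solution of this system are, up to sign, ratios of nonzero minors.

(iii) By Farkas' lemma, $\lambda^\top(C\mid e)=(0,-1)$ for some $\lambda\ge0$, which we may take to be supported on linearly independent rows of $(C\mid e)$. Then $\|\lambda\|_1\le(s+1)\kappa^2$ and $1=\lambda^\top(Cz-e)\le\|\lambda\|_1\viol(z)$.
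\end{proof}

Let $\tilde G$ arise from $G$ by changing each datum by at most $h$, keeping $\tilde Q$ symmetric. Tildes denote quantities of $\tilde G$. Define
\begin{align*}
\tilde X&=\{x:\|x\|_\infty\le\Lambda^2,\ \tilde Bx\le\tilde d+\tau\one\},\\
\tilde Y&=\{(z,y):\|(z,y)\|_\infty\le\Lambda^2,\ y\ge0,\ \|\tilde Qz+\tilde B^\top y+\tilde c\|_\infty\le\tau\},
\end{align*}
and consider
\begin{equation}\label{eq:reg}
\min_{x\in\tilde X}~\tilde f(x)+\eta\|x\|^2.
\end{equation}
If $Q\succeq0$, then \eqref{eq:reg} is strictly convex, since $\|\tilde Q-Q\|\le nh<\eta$.

\begin{lemma}\label{lem:stable}
Let $\kappa(G)\le\kappa$.
\begin{itemize}
\item[(i)] $G$ is feasible if and only if $\tilde X\ne\emptyset$.
\item[(ii)] If $Q\succeq0$, then $\obj(G)\in\bR$ if and only if $\tilde X$ and $\tilde Y$ are both nonempty.
\item[(iii)] In that case, the value $\tilde v$ and the minimizer $\tilde x$ of \eqref{eq:reg} satisfy $|\tilde v-\obj(G)|\le\Lambda^{-2}$ and $\|\tilde x-\sol(G)\|\le2\Lambda^{-2}$.
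\end{itemize}
\end{lemma}

\begin{proof}
Consider the two systems
\[
Bx\le d\qquad\text{and}\qquad Qz+B^\top y=-c,\ y\ge0.
\]
Both have $\kappa$-regular augmented matrices and at most $\Lambda-1$ unknowns. On the cube of radius $\Lambda^2$, passing to $\tilde G$ changes each residual by at most $\tau$. If one of the systems is solvable, Lemma~\ref{lem:poly}(ii) thus gives a point of $\tilde X$ or $\tilde Y$, respectively. Conversely, such a point violates the original system by at most $2\tau<\Lambda^{-2}$, so that system is solvable by Lemma~\ref{lem:poly}(iii). This proves (i).

For (ii), a feasible and bounded LCQP attains its minimum \cite{fw}, and a Karush--Kuhn--Tucker (KKT) pair solves the second system. Conversely, if $(z,y)$ solves it, convexity gives $f(x)\ge f(z)+y^\top(Bz-d)$ for all feasible $x$.

For (iii), write $f^*=\obj(G)$ and $x^*=\sol(G)$. Let $S_0$ be the support of the multiplier in some KKT pair. The polyhedron
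\[
\{(x,y):Qx+B^\top y=-c,\ Bx\le d,\ B_{S_0}x=d_{S_0},\ y\ge0,\ y_i=0\ (i\notin S_0)\}
\]
is nonempty and consists of KKT pairs. By Lemma~\ref{lem:poly}(ii), it contains a pair $(x^\circ,y^\circ)$ whose nonzero coordinates have absolute values in $[1/\Lambda,\Lambda]$. Hence $\|x^*\|^2\le\|x^\circ\|^2\le\Lambda^3/4$, and so $x^*\in\tilde X$. For every $x$, the KKT conditions give
\begin{equation}\label{eq:kkt}
f(x)-f^*=\tfrac12(x-x^\circ)^\top Q(x-x^\circ)+(y^\circ)^\top(d-Bx).
\end{equation}

On the cube, $|\tilde f-f|\le h\Lambda^6$. Comparing $\tilde x$ with $x^*$ in \eqref{eq:reg} yields
\[
f(\tilde x)-f^*+\eta\|\tilde x\|^2\le\eta\|x^*\|^2+2h\Lambda^6.
\]
Put $w=\tilde x-x^\circ$ and $\rho=d-B\tilde x+2\tau\one$, so that $\rho\ge0$. We have $2\tau\|y^\circ\|_1\le2h\Lambda^5$ and $2h\Lambda^6+2h\Lambda^5\le h\Lambda^7=\eta^2$. Therefore \eqref{eq:kkt} gives
\begin{equation}\label{eq:three}
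\tfrac12w^\top Qw+(y^\circ)^\top\rho+\eta\|\tilde x\|^2\le\eta\|x^*\|^2+\eta^2\le\eta\Lambda^3.
\end{equation}
The three terms on the left are nonnegative. With $S$ the support of $y^\circ$, and using $\|Q\|\le\Lambda^2$, we obtain
\[
\|\tilde x\|^2\le\|x^*\|^2+\eta,\qquad\|Qw\|^2\le\|Q\|\,w^\top Qw\le\Lambda^{-20},\qquad\rho_i\le\Lambda^{-22}\quad(i\in S).
\]

Thus $\tilde x$ violates the system $Bx\le d$, $B_Sx=d_S$, $Qx=Qx^\circ$ by at most $\Lambda^{-10}$. This system is solved by $x^\circ$, and by \eqref{eq:kkt} all its solutions are optimal. Lemma~\ref{lem:poly}(i) gives an optimal $x'$ with $\|\tilde x-x'\|\le\Lambda^{-7}$. Since $x^*$ is the projection of $0$ onto the convex optimal set, and $\|\tilde x\|\le\Lambda^2$,
\[
\|x'-x^*\|^2\le\|x'\|^2-\|x^*\|^2\le\eta+2\Lambda^{-5}+\Lambda^{-14}\le\Lambda^{-4}.
\]
Hence $\|\tilde x-x^*\|\le2\Lambda^{-2}$. Finally, \eqref{eq:kkt} and the comparison with $x^*$ give
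\[
-2h\Lambda^5-h\Lambda^6\le\tilde v-f^*\le h\Lambda^6+\eta\Lambda^3.\qedhere
\]
\end{proof}

\subsection{Solving the rounded program from its colors}
For a node $v$ of $\tilde G$, let $C^0(v)$ consist of its type (constraint or variable) and its features, and let
\[
C^l(v)=\big(C^{l-1}(v),\{\!\!\{(C^{l-1}(v'),\text{weight of }vv'):v'\text{ adjacent to }v\}\!\!\}\big).
\]

\begin{lemma}\label{lem:rounds}
If $L\ge n+\min(m,n)$, then $C^{L-1}$ and $C^L$ induce the same partition. If the $Q$-edges are deleted, $L\ge2\min(m,n)$ suffices.
\end{lemma}

\begin{proof}
Once a round fails to refine the partition, so do all later rounds. At most $n-1$ rounds refine $W$, and at most $m-1$ refine $V$. If round $l-1\ge1$ does not refine $W$, then round $l$ does not refine $V$, because all neighbors of $V$ lie in $W$. So at most $n$ rounds refine $V$, and at most $n-1+\min(m,n)$ rounds refine anything. Without $Q$-edges we may also exchange the roles of $V$ and $W$.
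\end{proof}

We encode colors by tables, as in \cite{tani,rg}. The table of $C^l(v)$ lists, for each $l'\le l$, the distinct round-$l'$ colors occurring inside it. Each entry refers to the previous list by indices. Multisets and lists are sorted lexicographically, starting from $l'=0$. The table depends only on the color and determines it.

Assume from now on that the data of $\tilde G$ lie in $h\mathbb Z\cap[-2\Lambda,2\Lambda]$. Each list has at most $N$ entries, so for $l\le2N$ a table has length $\poly(N,\log\Lambda)$. The table of $C^l(v)$ is computed in polynomial time from the previous tables of $v$ and its neighbors, together with the edge weights. To do so, merge the lists in increasing order of $l'$, removing duplicates and updating indices.

The next lemma uses the averaging argument of \cite{gkms,mkk,qp}.

\begin{lemma}\label{lem:quotient}
Let $L=n+\min(m,n)$. From the multiset of tables of $C^L$, one can decide in polynomial time whether $\tilde X$ and $\tilde Y$ are empty. If \eqref{eq:reg} is feasible and strictly convex, one can compute $\tilde v$ in polynomial time, and also $\tilde x_j$ when given the table of $C^L(j)$. For $\tilde X$ alone, the $Q$-edges may be deleted and $L=2\min(m,n)$ suffices.
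\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rounds}, nodes in one color class have the same features and the same total edge weight into each class. These numbers and the class sizes can be read from the tables.

Each row of $\tilde B$ comes from a node and a sign. Group the rows by the class of the node and by the sign. Let $\Pi$ average over the classes of $W$, and let $\Pi'$ average over the row groups. Both are doubly stochastic orthogonal projections, with $\Pi\tilde c=\tilde c$ and $\Pi'\tilde d=\tilde d$.

The matrix $\tilde B$ maps the range of $\Pi$ into that of $\Pi'$, and $\tilde B^\top$ maps the range of $\Pi'$ into that of $\Pi$. Hence $\tilde B\Pi=\Pi'\tilde B\Pi=\Pi'\tilde B$. In the same way $\tilde Q\Pi=\Pi\tilde Q$. It follows that $x\mapsto\Pi x$ preserves $\tilde X$ and that $(z,y)\mapsto(\Pi z,\Pi'y)$ preserves $\tilde Y$. If $H=\tilde Q+2\eta I\succ0$, then $(\Pi x)^\top H\Pi x\le x^\top Hx$, because $H$ commutes with $\Pi$. Uniqueness gives $\Pi\tilde x=\tilde x$.

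So all three problems may be restricted to vectors that are constant on classes and row groups. The coefficients of the restricted problems are computed from the numbers read from the tables. Rational linear systems and rational convex quadratic programs can be solved exactly in time polynomial in their bit length \cite{ktk,schrijver}.
\end{proof}

\subsection{Implementation by ReLU GNNs}
We use three standard devices.

\textit{Digit extraction} \cite{bmm}. Let $y\in[0,2^p)$ have fractional part at most $1-2^{-q}$. The leading bit of $\lfloor y\rfloor$, written with $p$ bits, equals
\[
\operatorname{ReLU}\big(2^q(y-2^{p-1})+1\big)-\operatorname{ReLU}\big(2^q(y-2^{p-1})\big).
\]
Subtracting its contribution and repeating, an MLP of size $\poly(p,q)$ finds all bits of $\lfloor y\rfloor$ exactly. In particular this works for integers.

\textit{Circuits.} On inputs of a given length, a polynomial-time algorithm can be converted in polynomial time into a Boolean circuit \cite[Chapter 6]{ab}. On bits, NOT and AND are $1-a$ and $\operatorname{ReLU}(a+a'-1)$. A number is an affine function of its bits. So any polynomial-time map on integers of bounded length is computed exactly by an MLP that can be constructed in polynomial time.

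\textit{Power sums} \cite{sets}. For integers $0\le z<2^p$, let $Z=2^{(p+1)N}$ and $\mu(z)=\sum_{i=0}^Nz^iZ^i$. For $s\le N$, the base-$Z$ digits of $\mu(z_1)+\dots+\mu(z_s)$ are $s$ and the power sums of degrees $1,\dots,N$. Newton's identities give $\prod_j(X-z_j)$, which can be factored in polynomial time \cite{lll}. So the multiset of the $z_j$ is recovered in polynomial time from one integer sum.

For $q\ge1$ and a shift $\theta\in\Theta_q=2^{-q}\{0,1,\dots,2^q-1\}$, let $\tilde G_\theta$ be obtained by replacing each datum $a$ by $h\lfloor a/h+\theta\rfloor$. This changes $a$ by less than $h$, fixes $0$, and preserves symmetry. Call $\theta$ \emph{safe} for $G$ if $a/h+\theta$ has fractional part at most $1-2^{-q}$ for every datum $a$. Each datum makes at most one shift unsafe, and there are at most $mn+n(n+1)/2+m+3n\le2N^2$ distinct data. Thus
\begin{equation}\label{eq:safe}
\text{at most $2N^2$ shifts are unsafe for any given $G$.}
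\end{equation}

\begin{lemma}\label{lem:one}
For each $\theta\in\Theta_q$, one can construct in time $\poly(N,\log\Lambda,q)$ four ReLU GNNs, with embedding size one and the numbers of layers in Theorem~\ref{thm:main}, having the following property. If $G$ is as in that theorem and $\theta$ is safe for $G$, then (a) and (b) hold, and in case (c) every output coordinate has error at most $3\Lambda^{-2}$.
\end{lemma}

\begin{proof}
Applying digit extraction to $(a+\Lambda)/h+\theta$ rounds a datum $a$ exactly. Encode tables, and pairs consisting of a table and a rounded weight, as integers of a fixed length $\poly(N,\log\Lambda)$.

For $l<L$, the state of a node $v$ will be the code of $C^l(v)$ in $\tilde G_\theta$. The initial maps round the features and output the code of $C^0(v)$. A message map rounds its edge weight. It outputs $0$ if the result is $0$. Otherwise it outputs $\mu(z)$, where $z$ encodes the sender's table and the rounded weight. An update map decodes the incoming sums and computes the next table.

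In layer $L$, the update map outputs $\mu$ of the code. The readout therefore recovers the multiset of all final tables, and $r_2$ also recovers that of its own node. It runs the algorithm of Lemma~\ref{lem:quotient}, and rounds $\tilde v$ or $\tilde x_j$ to a multiple of $\Lambda^{-2}$. For $F_0$ we set $g_l^Q=0$.

After digit extraction, each of these maps is a polynomial-time computation on bits, and so is an MLP of the required size. Its behavior on invalid codes is irrelevant. Lemma~\ref{lem:stable} gives the conclusions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the least $q$ with $2^q\ge4N^2+1$. Run the networks of Lemma~\ref{lem:one} for $4N^2+1$ distinct shifts, in separate coordinates. Let the readout return the median of their outputs. A sorting network of minima and maxima does this with polynomially many ReLU units.

By \eqref{eq:safe}, more than half of the shifts are safe. The median therefore lies in every interval that contains the outputs of all safe shifts. This proves (a) and (b). It also proves (c), since $3\sqrt n\,\Lambda^{-2}\le\Lambda^{-1}\le\delta$.
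\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Take the least $q$ with $2^q\ge4N^2/\epsilon$. By \eqref{eq:safe}, the average over $\theta\in\Theta_q$ of $\bP[\theta\text{ is unsafe}]$ is at most $\epsilon/2$. Apply Lemma~\ref{lem:one} to a shift for which this probability is at most $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
(i) Every minor of $K$ is at most $(3N2^p)^{3N}$ in absolute value. Clearing denominators shows that a nonzero one is at least $2^{-9N^2p}$.

(ii) We claim that a nonzero integer polynomial $P$ of degree at most $D$ in the random variables satisfies $\bP[|P|<t^D]\le2D\phi t$ for $0<t\le1$. We use induction on the number of variables; the claim is clear for constants. Let $P$ have degree $j$ in the first variable, with leading coefficient $P_1$. By induction, $\bP[|P_1|<t^{D-j}]\le2(D-j)\phi t$. Fix the other variables so that $|P_1|\ge t^{D-j}$. Then $|P|<t^D$ forces the first variable to lie within $t$ of one of $j$ complex roots. This has probability at most $2j\phi t$, which proves the claim.

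The matrix $K$ has at most $2^{6N}$ minors, each of degree at most $6N$. Take $t=\epsilon/(12N\phi2^{6N})$. With probability at least $1-\epsilon$, all minors that are not identically zero have absolute values in $[t^{6N},(3N\phi)^{3N}]$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{A ladder of constraints}
Let $k\ge4$ and $\beta>0$. \emph{Block I} has free variables $x_{-k},\dots,x_k$ and the $2k+1$ constraints
\[
e_*:\ x_k+x_{-k}=2(-1)^k,\qquad e_i:\ x_i+x_{i+1}+\beta\sum_{j\in E_i}x_j=0\quad(-k\le i<k).
\]
Here $E_i=\{-i,-i-1\}$, with the following exceptions:
\[
\begin{array}{c|cccccc}
i&-3&-2&-1&0&1&2\\\hline
E_i&\{2,3\}&\{0,2\}&\{-2,1\}&\{-2,-1\}&\{-3,-1\}&\{0,1\}
\end{array}
\]
Each $E_i$ is disjoint from $\{i,i+1\}$. Every node other than $e_*$ and $x_{\pm k}$ has two edges of weight $1$ and two of weight $\beta$. We call $x_k$ and $x_{-k}$ the \emph{hubs}.

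\begin{lemma}\label{lem:hubs}
For small $\beta>0$, Block I has a unique solution, and it satisfies $x_k\ne x_{-k}$.
\end{lemma}

\begin{proof}
At $\beta=0$, this square system has the unique solution $x_j=(-1)^j$. For small $\beta$ it remains nonsingular, and $x_j=(-1)^j+O(\beta)$. The alternating sum of the constraints $e_i$ gives
\[
(-1)^k(x_k-x_{-k})=\beta\sum_i(-1)^i\sum_{j\in E_i}x_j=4\beta+O(\beta^2).
\]
Indeed, $E_{-2}$ and $E_1$ each contribute $2\beta$ to first order, and every other $E_i$ has one even and one odd element.
\end{proof}

Fix such a $\beta$. With $D=2k-5$, define the \emph{rungs} of Block I as
\[
P_1=\{x_k,x_{-k}\},\quad P_2=\{e_{k-1},e_{-k}\},\quad P_3=\{x_{k-1},x_{1-k}\},\quad\dots,\quad P_D=\{x_3,x_{-3}\}.
\]
Each node of a rung has one edge of weight $1$ and one of weight $\beta$ to each neighboring rung. The nodes $x_{-2},\dots,x_2$ and $e_{-3},\dots,e_2$ form the \emph{core}. Only $P_D$ is adjacent to the core, and each of its nodes sends one edge of each weight there.

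\subsection{A ladder in the objective}
Let $r\ge8$ be even, $T=r-3$, and $\sigma\in\{+,-\}$. \emph{Block II} has $2r$ free variables $z_{(t,\pm)}$, $1\le t\le r$. Define a symmetric matrix $M^\sigma$ by the following weighted edges.
\begin{itemize}
\item Weight $1$: the cycle with edges $(t,\pm)(t+1,\pm)$ for $t<r$, $(1,+)(1,-)$, and $(r,+)(r,-)$.
\item Weight $2$: the perfect matching with edges $(1,\pm)(3,\pm\sigma)$ and $(2,\pm)(4,\pm)$, the edges $(t,\pm)(t+1,\mp)$ for odd $t$ with $5\le t\le T-2$, and
\begin{gather*}
(T,+)(T+2,+),\qquad(T,-)(T+1,+),\\
(T+1,-)(T+3,-),\qquad(T+2,-)(T+3,+).
\end{gather*}
\end{itemize}
The pairs $\{(t,+),(t,-)\}$ with $t\le T$ are the \emph{rungs} of Block II, and the remaining six nodes are its \emph{core}.

Let $\chi(t,\pm)=1$ if $t\equiv0,1\pmod4$, and $\chi(t,\pm)=-1$ otherwise. Every node has one cycle neighbor of each sign, and its matching neighbor has the sign opposite to its own. Hence
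\[
M^\sigma\one=4\cdot\one,\qquad M^\sigma\chi=-2\chi.
\]
Let $\chi'$ equal $-\chi$ on rungs $1$ and $2$, and $\chi$ elsewhere. Attach node $v$ to the hub $x_{k\chi'(v)}$. Each hub receives $r$ nodes. The program $G^\sigma$ minimizes
\[
\tfrac12z^\top(I-\gamma M^\sigma)z-\sum_vz_v\,x_{k\chi'(v)}+r(x_k^2+x_{-k}^2)
\]
subject to the constraints of Block I. For $0<\gamma\le1/8$ we have $I-\gamma M^\sigma\succeq\frac12I$. The objective is then at least $\sum_v(z_v/2-x_{k\chi'(v)})^2$, so $Q\succeq0$. The constraints determine $x$, and the optimal $z$ is unique.

\begin{lemma}\label{lem:gap}
For small $\gamma>0$, the optimal solution of each $G^\sigma$ has $z_{(4,+)}\ne z_{(4,-)}$, and $\obj(G^+)<\obj(G^-)$.
\end{lemma}

\begin{proof}
Write $x_{\pm k}=\bar x\pm\nu$, where $\nu\ne0$. The optimal $z$ is
\[
z=\frac{\bar x}{1-4\gamma}\one+\frac{\nu}{1+2\gamma}\chi+\nu w,\qquad\text{where}\quad(I-\gamma M^\sigma)w=\chi'-\chi.
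\]
Put $a_t=w_{(t,+)}-w_{(t,-)}$. Subtracting the two equations on each of the first three rungs gives
\[
(I-\gamma M_0^\sigma)(a_1,a_2,a_3)^\top=\gamma a_4p,\qquad
M_0^\sigma=\begin{pmatrix}-1&1&2\sigma\\1&0&1\\2\sigma&1&0\end{pmatrix},\quad p=\begin{pmatrix}0\\2\\1\end{pmatrix}.
\]

Suppose $a_4=0$. Then $a_1=a_2=a_3=0$. For $4\le t<T$, the difference of the equations on rung $t$ is homogeneous in $a_1,\dots,a_{t+1}$, and $a_{t+1}$ has coefficient $\pm\gamma$. Hence $a_t=0$ for all $t\le T$. Let $\omega$ be the common value of $w$ on rung $T$.

Let $M_c$ be the restriction of $M^\sigma$ to the core, $R=(I-\gamma M_c)^{-1}$, and $p_\pm$ the vector of weights from $(T,\pm)$ to the core. On the core, $w=\gamma\omega R(p_++p_-)$. The difference of the equations on rung $T$ becomes
\[
\gamma^2\omega\,(p_+^\top Rp_+-p_-^\top Rp_-)=0.
\]
Both $p_\pm$ have squared norm $5$. The two nodes in the support of $p_+$ are joined by an edge of weight $1$, and those of $p_-$ are not adjacent. So the bracket is $4\gamma+O(\gamma^2)$, and $\omega=0$.

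Thus $w$ vanishes on the core and on rung $T$. The equations on rungs $T,T-1,\dots,5$ now show in turn that $w$ vanishes on rungs $T-1,\dots,4$. The equation at $(4,+)$ then reads $w_{(3,+)}+2w_{(2,+)}=0$. But $w=\chi'-\chi+O(\gamma)$, so the left side is $4+O(\gamma)$. This contradiction proves the first claim.

For the second claim, use as coordinates the sums $z_{(t,+)}+z_{(t,-)}$ and the differences $\alpha_t=z_{(t,+)}-z_{(t,-)}$. The terms of the objective that involve $\alpha=(\alpha_1,\alpha_2,\alpha_3)^\top$ are
\[
\tfrac14\big(\alpha^\top(I-\gamma M_0^\sigma)\alpha-2\gamma\alpha_4\,p^\top\alpha\big),
\]
and no other term depends on $\sigma$. Their minimum over $\alpha$ is $-\frac14\gamma^2\psi^\sigma\alpha_4^2$, where
\[
\psi^\sigma=p^\top(I-\gamma M_0^\sigma)^{-1}p=5+4\gamma+\big(5+(2+2\sigma)^2\big)\gamma^2+O(\gamma^3).
\]
So $\psi^+>\psi^-$ for small $\gamma$. At the optimum of $G^-$ we have $\alpha_4\ne0$. Keeping its other coordinates and minimizing over $\alpha$ in $G^+$ therefore gives a strictly smaller value.
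\end{proof}

\subsection{What a GNN can distinguish}
Call a sequence of successively finer partitions $\calP_0,\calP_1,\dots$ of the nodes \emph{admissible} if:
\begin{itemize}
\item nodes in one class of $\calP_0$ have the same type and features;
\item nodes in one class of $\calP_{l+1}$ have the same \emph{$\calP_l$-profile}, meaning the multiset of pairs (class of a neighbor in $\calP_l$, edge weight).
\end{itemize}
By induction, the layer-$l$ states of any GNN are then constant on the classes of $\calP_l$.

On the common node set of $G^+$ and $G^-$, consider the following partitions, listed in order. The node $e_*$ is always a singleton, and each listed rung is a class.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Stage&Index $j$&Block I&Block II\\\midrule
1&$1,\dots,D$&rungs $1,\dots,j$; the rest by type&one class\\
2&$D,\dots,1$&rungs $1,\dots,j$; the rest singletons&one class\\
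3&$4,\dots,T$&singletons&rungs $1,\dots,j$; the rest by $\chi$\\
4&$T,\dots,4$&singletons&rungs $1,\dots,j$; the rest singletons\\
\bottomrule
\end{tabular}
\end{center}
There are $2D+2(T-3)$ partitions, so the last is $\calP_{L_0}$ with $L_0=4k+2r-23$.

\begin{lemma}\label{lem:adm}
This sequence is admissible for both programs. For $l\le L_0$, any GNN assigns each node the same layer-$l$ state in $G^+$ and $G^-$, and assigns equal states to $(4,+)$ and $(4,-)$.
\end{lemma}

\begin{proof}
The condition on $\calP_0$ is clear. We check the $\calP_l$-profiles in each nonsingleton class of $\calP_{l+1}$.

\textit{Block II, when $\calP_l$ is in Stage 1 or 2.} The hubs lie in one class of $\calP_l$, and so does Block II. Each node of Block II has a loop, two cycle edges, one matching edge, and one edge to a hub, with weights independent of the node. So all its nodes have the same profile. This also covers the first partition of Stage 3.

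\textit{The remaining nodes in Stages 1 and 3.} Suppose $\calP_{l+1}$ has index $j+1$ and $\calP_l$ has index $j$ in the same stage. A node beyond rung $j+1$ has no neighbor in rungs $1,\dots,j$ of its block. In Block I it has two edges of each weight, so its type determines its profile. In Block II its sign $\chi$ determines the signs of its neighbors, and also its hub, since $\chi'=\chi$ there.

\textit{Rungs.} The two nodes of a rung have the same multiset of edge weights into each rung of their block. Every rung adjacent to them is contained in a class of $\calP_l$. Their other edges agree as well. Both hubs have an edge to $e_*$ and $r$ equal edges into the single class of Block II. Both nodes of a rung of Block II are attached to the same hub.

Only the edges into the cores remain. The rung $P_D$ is a class of $\calP_{l+1}$ only if $\calP_l$ is in Stage 1, and then the core constraints lie in one class. Rung $T$ is a class of $\calP_{l+1}$ only if $\calP_l$ is in Stage 3, and then all its core neighbors lie in one class, as they have the same sign. In both cases each node of the rung sends one edge of each of the two weights into the core. This proves admissibility.

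The two graphs differ only in the matching between rungs $1$ and $3$ of Block II. Each of rungs $1,\dots,4$ is contained in a class of every partition. So each node has the same profiles in both graphs, and the remaining claims follow by induction on $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
We can pad an instance with isolated constraints $0\le0$ and isolated variables fixed at $0$, treating the new nodes as singletons.

(i) The hypothesis gives $n\ge23$. Suppose first that $\min(m,n-16)\ge9$. Let $2k+1$ be the largest odd integer at most $\min(m,n-16)$, and let $2r$ be the largest multiple of $4$ at most $n-2k-1$. Then $k\ge4$, $r\ge8$ is even, and
\[
L_0=(2k+1)+(2k+1+2r)-25\ge(\min(m,n)-17)+(n-3)-25\ge L.
\]
By Lemma~\ref{lem:adm}, $F(G^+)=F(G^-)$, and $F_W(G^-)$ has equal entries at $(4,+)$ and $(4,-)$. By Lemma~\ref{lem:gap}, the corresponding true values differ. Multiplying the right side of $e_*$ by $\lambda$ multiplies the solutions by $\lambda$ and the optimal values by $\lambda^2$, and preserves admissibility. For large $\lambda$ both differences exceed $2\delta$, as required.

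If $\min(m,n-16)\le8$, then $\min(m,n)\le24$. Replace Block I by two hubs fixed by their bounds at $\lambda$ and $0$, and let $2r$ be the largest multiple of $4$ at most $n-2$. Lemma~\ref{lem:gap} still holds, since it uses only that the hubs have different fixed values. Stages 3 and 4 alone are admissible. Their last index is $2r-13\ge n-18\ge L$, and we conclude as before.

(ii) Here $\min(m,n)\ge13$. Let $2k+5$ be the largest odd integer at most $\min(m,n)$, so that $k\ge4$. Take Block I with zero objective, and add free variables $y_+,y_-$ and the four constraints
\[
y_\pm-x_{\pm k}=0,\qquad y_\pm-x_{\pm\sigma k}\le0.
\]
This LP is feasible for $\sigma=+$. For $\sigma=-$ it forces $x_k=x_{-k}$, so it is infeasible by Lemma~\ref{lem:hubs}. Use Stages 1 and 2 with three additional classes: the new variables, the new equalities, and the new inequalities. The hubs always share a class, so this sequence is admissible and each node has the same profiles in both LPs. Its last index is $2D-1=4k-11\ge2\min(m,n)-23\ge L$.
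\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
For $b\in[1,\kappa]$, the program $\min\{x^2/2:x=b\}$ has value $b^2/2$. The nonzero minors of its matrix $K$ are $\pm1$ and $\pm b$, so its condition number is at most $\kappa$. On its graph, each MLP of a GNN is evaluated once. With $S$ ReLU units in total, the output is thus a piecewise affine function of $b$ with at most $2^S$ pieces. On an interval of length $t$, every affine function differs from $b^2/2$ by at least $t^2/16$ somewhere. Hence each piece has length at most $4\sqrt\delta$, and $2^S\ge(\kappa-1)/(4\sqrt\delta)$.
\end{proof}

\end{document}
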